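# An Optimal Divergence for Robust Pool-based Active Learning with Few Labels per Example

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how accurately the robust zero-sum game for pool-based active learning can be solved when each example may be labeled at most $k$ times. The adversary in this game reweights conditional expected losses, which no fixed number of labels reveals. Averaging the labels leaves an error of order $k^{-1/2}$. For $k\ge2$, we show that the optimal excess robust risk on a large pool is of order $\min\{1,\rho/k\}$ for a KL ball of radius $\rho$, and of order $\min\{1,\log(1+\rho)/k\}$ for a $\chi^2$ ball. Although both standard divergences give the rate $1/k$, this rate is not intrinsic to robustness. We construct a divergence that lies between them and has optimal excess risk of order $\min\{1,\rho/k^2\}$. We prove that no nontrivial symmetric adversary allows a faster rate in $k$. More generally, for every symmetric family of shifts, we determine up to absolute constants the smallest error among games that protect against that family. We also give matching bounds when the number of labeled examples is limited.

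## 1 Introduction

In pool-based active learning (PAL), a learner receives unlabeled examples and pays for the labels it requests. Labels are often noisy, and the number of independent opinions about one example is often limited. For instance, a hospital may hold millions of images and employ five radiologists.

Zhu, Li, Wang, Gong and Yang [1] formulated PAL as a zero-sum game. One player chooses a model. The other reweights the pool within a KL or squared Euclidean ball, and the payoff is the weighted sum of the *conditional expected* losses of the examples. Their algorithm queries each example at most once. It fills in missing conditional losses from the current model, and its analysis assumes a well-specified logistic model.

Without that assumption, one label cannot distinguish a pool in which every example is ambiguous from a pool in which half of the examples are certainly misclassified. The two pools have the same average risk but different robust risks. This raises a question: *how many labels per example does the game need, and does the choice of divergence matter?*

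We answer this question up to constant factors. To reach accuracy $\varepsilon$ at a fixed radius, averaging uses order $\varepsilon^{-2}$ labels per example. For both divergences in [1], order $\varepsilon^{-1}$ labels are necessary and sufficient. The lower bound extends to every nontrivial adversary weaker than a $\chi^2$ ball and to every adversary stronger than a KL ball. Between these two regimes, however, there is a game that needs only order $\varepsilon^{-1/2}$ labels per example. We construct it explicitly and prove that it is optimal among all nontrivial symmetric games.

## 2 Related Work

Most statistical work on distributionally robust learning reweights realized losses [2, 3]. For the zero-one loss, the resulting risk is a monotone function of the ordinary error [4], and its sample complexity is studied in [5]. Active multi-distribution learning [6] counts the total number of labels needed for finitely many groups. In these settings the objective is identifiable from one label per example.

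The closest work is by Duchi, Hashimoto and Namkoong [7], who study the worst conditional risk over subpopulations. Their Proposition 1 bounds the error of averaging $k$ labels on each of $m$ examples by $O(m^{-1/2}+k^{-1/2})$. Other approaches assume that the conditional loss is smooth or can be learned by regression [7, 8]. In nested simulation, smaller biases are known when the conditional loss has a smooth density [9]. We make none of these assumptions. Repeated labels are studied for other purposes in [10, 11].

From $k$ tosses of each coin in a large population, the distribution of the biases can be recovered to Wasserstein distance $\Theta(1/k)$ [12]. The dependence on the population size is determined in [13]. This gives an error of $O(1/(\alpha k))$ for conditional value-at-risk (CVaR) at level $\alpha$, which we improve to $O(\log(e/\alpha)/k)$. For the $\chi^2$ and KL risks, a Wasserstein bound of $1/k$ implies only errors of order $k^{-1/2}$ and $1/\log k$, respectively.

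The use of polynomial approximation for upper bounds, and of its dual, moment matching, for lower bounds, comes from functional estimation [14, 15]. The localization in our last theorem follows [15, 13]. We also use classical representations of robust risks [16, 17], Jackson kernels [18], and the two-constants theorem [19]. To our knowledge, the sharp rates below, the game with rate $k^{-2}$, and its optimality are new.

## 3 The Robust Game with Few Labels per Example

Subsection 3.1 gives the setting. Subsection 3.2 reduces learning to a moment problem, and subsection 3.3 solves that problem. Extensions are in subsection 3.4. The proofs of all theorems are in the supplement.

### 3.1 Preliminaries and The Basic Idea

The pool is $\mathbf x_1,\dots,\mathbf x_n$. Each query to $\mathbf x_i$ returns an independent label from an arbitrary distribution $P(Y|\mathbf x_i)$. The loss $\ell$ takes values in $[0,1]$. The robust risk of a model $\mathbf w\in\Omega$ is
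$$
\mathcal R(\mathbf w)=\max_{\mathbf p\in\Delta_n}\sum_{i=1}^np_i\bar\ell_i(\mathbf w),
\qquad
\bar\ell_i(\mathbf w)=\mathrm E_{Y|\mathbf x_i}\,\ell(\mathbf w;\mathbf x_i,Y).
\tag{1}
$$
Its excess risk is $\mathcal R(\mathbf w)-\min_\Omega\mathcal R$.

To treat all pool sizes together, we describe the adversary by densities. An *ambiguity set* $\mathcal Q$ is a nonempty closed convex set of random variables $Z\in L^1[0,1]$ with $Z\ge0$ and $\mathrm EZ=1$. We require it to be symmetric, meaning that membership depends only on the law of $Z$. It is *nontrivial* if $\mathcal Q\ne\{1\}$. A vector $\mathbf p$ belongs to $\Delta_n$ if the step function with values $np_i$ on $n$ equal cells belongs to $\mathcal Q$.

The main examples are the balls
$$
\mathcal B_f(\rho)=\{Z:\mathrm Ef(Z)\le\rho\}.
$$
The KL ball has $f(z)=z\log z-z+1$. The $\chi^2$ ball has $f(z)=(z-1)^2$, and is exactly the constraint $\sum_i(p_i-1/n)^2\le\rho/n$ of [1].

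For a bounded random variable $U$, put
$$
R(U)=\sup_{Z\in\mathcal Q}\mathrm E[ZU].
$$
This depends only on the law $\mu$ of $U$, so we also write $R(\mu)$. Averaging $Z$ within cells keeps it in $\mathcal Q$. Hence $\mathcal R(\mathbf w)=R(\mu_{\mathbf w})$, where $\mu_{\mathbf w}$ is the empirical law of the numbers $\bar\ell_i(\mathbf w)$.

Our central quantity is the *moment gap*
$$
\omega_k(\mathcal Q)=\sup\{R(\mu)-R(\nu):\ \mu,\nu\text{ are laws on }[0,1]\text{ with the same first }k\text{ moments}\}.
\tag{2}
$$
Throughout, $c$ and $C$ are positive constants that may change from line to line. They, and the constants in $\asymp$, are absolute unless stated otherwise.

The basic idea comes from duality. For the ball $\mathcal B_f(\rho)$, let $g=f^*$ be the convex conjugate. Then
$$
R(U)=\inf_{\lambda>0,\ \eta\in\mathbb R}\Big\{\eta+\lambda\rho+\lambda\,\mathrm E\,g\Big(\frac{U-\eta}{\lambda}\Big)\Big\}.
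\tag{3}
$$
This holds for $\rho>0$ and every lower semicontinuous convex $f$ with $f(1)=0$ and $f=+\infty$ on the negative axis [17]. Restricting to $\lambda\ge\lambda_0$ costs at most $\lambda_0\rho$. We therefore want a polynomial of degree $k$ to reproduce $g$ on an interval of length about $1/\lambda_0$, as long as possible.

For KL, $g(s)=e^s-1$, and this length is of order $k$. For an entire function growing like $e^{\sqrt{|s|}}$, it is of order $k^2$. Nonnegativity of the adversary's weights forces $g$ to be nondecreasing. This creates a kink in the derivative of $g$ for $\chi^2$, and it is also the reason that $k^2$ cannot be improved.

### 3.2 The Algorithmic Framework

A product of losses computed from independent labels is unbiased for a power of the conditional loss. Algorithm 1 estimates these powers and evaluates the risk of a law that fits them.

> **Algorithm 1: Robust learning by moment fitting**
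>
> 1. Sample $m$ distinct examples uniformly. For each sampled $\mathbf x_i$, query labels $y_{i1},\dots,y_{ik}$.
> 2. For $\mathbf w\in\Omega$ and $1\le j\le k$, compute $\widehat M_j(\mathbf w)=\frac1m\sum_i\prod_{r=1}^j\ell(\mathbf w;\mathbf x_i,y_{ir})$.
> 3. Find a law $\widehat\mu_{\mathbf w}$ on $[0,1]$ minimizing $\max_{j\le k}|\int u^j\,d\widehat\mu_{\mathbf w}-\widehat M_j(\mathbf w)|$.
> 4. Output a minimizer $\widehat{\mathbf w}$ of $R(\widehat\mu_{\mathbf w})$.

**Theorem 1.** *Fix an ambiguity set $\mathcal Q$ and $k\ge1$.*

*(a) For finite $\Omega$ and any pool of size $n\ge m$, Algorithm 1 has expected excess risk at most*
$$
C\omega_k(\mathcal Q)+C^k\sqrt{\log(2|\Omega|)/m}.
$$

*(b) Every adaptive learner that queries each example at most $k$ times has worst-case expected excess risk at least $\omega_k(\mathcal Q)/8-o(1)$ as $n\to\infty$. This holds for binary labels and the rescaled hinge loss, with $\Omega=[0,1]$ or $\Omega=\{0,1\}$.*

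**Remark:** Up to constants, $\omega_k$ is therefore the optimal excess risk on a large pool. An infinite model class can be replaced in part (a) by a finite uniform cover of its losses. Algorithm 1 is a statistical procedure, and we do not claim that its last step is computationally efficient.

### 3.3 Theoretical Analysis

We first bound the moment gap of an arbitrary game. Define
$$
\gamma_k(z)=\begin{cases}(1-z)^2,&0\le z\le1,\\ z\min\{\log z,k\}^2,&z\ge1,\end{cases}
\qquad
\Gamma_k(\mathcal Q)=\sup_{Z\in\mathcal Q}\mathrm E\gamma_k(Z).
$$

**Theorem 2.** *For every ambiguity set and every $k\ge1$,*
$$
c\,\frac{\Gamma_k(\mathcal Q)}{k^2}\ \le\ \omega_k(\mathcal Q)\ \le\ C\sup_{Z\in\mathcal Q}\mathrm E\Big[Z\min\Big\{1,\frac{\log(e+Z)}k\Big\}\Big].
$$

**Remark:** Since $\Gamma_k\ge\Gamma_1>0$ for a nontrivial set, no nontrivial game has error $o(k^{-2})$. In the other direction, every set of finite KL radius has error $O(1/k)$.

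The usual ambiguity sets lie at the slow end of this range.

**Theorem 3.** *For all $k\ge2$ and $\rho>0$,*
$$
\omega_k(\mathcal B_{\rm KL}(\rho))\asymp\min\Big\{1,\frac\rho k\Big\},
\qquad
\omega_k(\mathcal B_{\chi^2}(\rho))\asymp\min\Big\{1,\frac{\log(1+\rho)}k\Big\}.
$$
*The first lower bound holds for every ambiguity set containing $\mathcal B_{\rm KL}(\rho)$. Moreover, if $\mathcal Q$ is nontrivial and bounded in $L^q$ for some $q>1$, then $\omega_k(\mathcal Q)\asymp1/k$, with constants depending on $\mathcal Q$.*

**Remark:** The case $k=1$ is different. We have $\omega_1=\sup_Z\mathrm E(Z-1)_+$. Indeed, this number bounds $R(U)-\mathrm EU\ge0$, and comparing $\mathbb I\{Z>1\}$ with its mean gives the reverse inequality. For either ball, $\omega_1\asymp\min\{1,\sqrt\rho\}$. At a small radius, the second label thus reduces the error from order $\sqrt\rho$ to order $\rho$.

We now construct a game at the fast end. Define $g_\star$ by
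$$
g_\star'(s)=c_\star\int_{-\infty}^s\Big(\frac{\sinh\sqrt t}{\sqrt t}\Big)^6dt,
\qquad g_\star(0)=0,
\tag{4}
$$
where $c_\star$ is chosen so that $g_\star'(0)=1$. The integrand is entire, and for $t<0$ it equals $(\sin\sqrt{|t|}/\sqrt{|t|})^6$. Let
$$
f_\star(z)=\sup_s\{sz-g_\star(s)\},\qquad \mathcal B_\star(\rho)=\mathcal B_{f_\star}(\rho).
$$
The function $f_\star$ is of order $(z-1)^2$ for bounded $z\ge0$, and of order $z\log^2z$ for large $z$.

**Theorem 4.** *For all $k\ge2$ and $\rho>0$,*
$$
\mathcal B_{\chi^2}(c\rho)\subseteq\mathcal B_\star(\rho)\subseteq\mathcal B_{\rm KL}(C\rho),
\qquad
\omega_k(\mathcal B_\star(\rho))\asymp\min\Big\{1,\frac\rho{k^2}\Big\}.
$$
*Furthermore, for every ambiguity set $\mathcal Q$,*
$$
\inf_{\mathcal Q'\supseteq\mathcal Q}\omega_k(\mathcal Q')\asymp\frac{\Gamma_k(\mathcal Q)}{k^2},
\tag{5}
$$
*where the infimum is over ambiguity sets.*

**Remark:** A stronger adversary can make the game easier to solve. Equation (5) gives the best accuracy among all games that protect against a prescribed family of shifts. It is governed by a truncated second moment of the log-likelihood ratio. Enlarging the set changes the objective, so (5) does not improve the excess risk in the original game.

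### 3.4 Extensions

**A Budget on the Number of Examples.** Fix $\rho>0$ and $N\ge2$. Let $\mathcal E(k,m)$ be the minimax expected excess risk of learners that label at most $m$ examples, at most $k$ times each. The worst case is over all pool sizes $n\ge m$ and all problems with $|\Omega|\le N$.

**Theorem 5.** *Let $m\ge3$, $1\le k\le m^{1/5}$ and $J=\min\{k,\log m\}$. With constants depending only on $\rho$ and $N$,*
$$
\mathcal E(k,m)\asymp
\begin{cases}
(kJ)^{-1/2}&\text{for }\mathcal B_{\chi^2}(\rho),\\
J^{-1}&\text{for }\mathcal B_{\rm KL}(\rho),\\
J^{-2}&\text{for }\mathcal B_\star(\rho).
\end{cases}
$$

**Remark:** Reaching the moment gap requires exponentially many examples in $k$ in all three games. The factor $C^k$ in Theorem 1 therefore cannot be made subexponential.

**Intermediate Rates.** Every exponent $\beta\in[1,2]$ occurs: there is a divergence with $\omega_k\asymp\min\{1,\rho/k^\beta\}$, with constants depending on $\beta$ (Supplement D).

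**The Regularized Objective.** The implementation in [1] replaces the constraint by a penalty. For KL with a fixed multiplier $\lambda$, the value is $\lambda\log\mathrm Ee^{U/\lambda}$. Taylor's theorem bounds its moment gap by $e^{1/\lambda}\lambda^{-k}/(k+1)!$. Our polynomial lower bounds concern the constrained game (1), where the optimal multiplier can be arbitrarily small.

## 4 Comparison of the Divergences

The table gives the order of the number of labels per example needed for accuracy $\varepsilon\to0$, at a fixed radius and on a sufficiently large pool.

| Method and ambiguity set | Labels per example |
|---|---|
| Evaluation by averaging, any nontrivial set | at least $\varepsilon^{-2}$ |
| Optimal learner, CVaR or $\chi^2$ | $\varepsilon^{-1}$ |
| Optimal learner, KL | $\varepsilon^{-1}$ |
| Optimal learner, $\mathcal B_\star$ | $\varepsilon^{-1/2}$ |
| Any learner, any nontrivial set | at least $\varepsilon^{-1/2}$ |

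For the first row, take losses that are independent fair bits. Every conditional loss is $1/2$, but the averages fluctuate by order $k^{-1/2}$, and a nontrivial adversary gains a fixed fraction of that fluctuation.

Theorem 5 also shows when each game is easier. The new game has the smallest order of error when $k\lesssim\log^3m$. The $\chi^2$ game has the smallest order beyond that point.

## 5 Conclusions

We have determined the error caused by a limit on labels per example in the robust game for PAL. It is of order $1/k$ for the two divergences originally proposed. A divergence between them reduces it to order $1/k^2$, which is optimal among all nontrivial symmetric games. Computationally efficient learners attaining these rates remain to be developed.

# Supplement

## A Basic Facts

The functional $R$ is monotone, and $R(aU+b)=aR(U)+b$ for $a\ge0$. For $Z\in\mathcal Q$, put
$$
\alpha_z=\Pr(Z>z),\qquad \phi_Z(x)=\int_0^\infty\min\{x,\alpha_z\}\,dz.
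$$
Thus $\phi_Z(x)$ is the largest weight that $Z$ gives to an event of probability $x$. It is nondecreasing and concave, with $\phi_Z(0)=0$ and $\phi_Z(1)=1$.

For a law $\mu$ on $[a,b]$, the rearrangement representation [16] states that $R=\sup_ZR_Z$, where
$$
R_Z(\mu)=a+\int_a^b\phi_Z\big(\mu((t,b])\big)\,dt=\int_0^\infty\alpha_z\,\mathrm{CVaR}_{\alpha_z}(\mu)\,dz.
\tag{6}
$$
Here
$$
\mathrm{CVaR}_\alpha(\mu)=\min_{\eta\in[a,b]}\Big\{\eta+\frac1\alpha\int(u-\eta)_+\,d\mu\Big\}.
$$
In particular, $R_Z$ is concave in $\mu$ and is at least the mean of $\mu$.

We use the following Jackson operator. For integers $d,r\ge1$, let $K$ be the probability density on $[-\pi,\pi]$ proportional to
$$
\Big(\frac{\sin(d\theta/2)}{d\sin(\theta/2)}\Big)^{2r}.
$$
This expression is a trigonometric polynomial of degree $r(d-1)$, with maximum $1$ at zero. By Bernstein's inequality it is at least $1-rd|\theta|$, so its integral is at least $1/(rd)$. Therefore
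$$
K(\theta)\le rd\min\{1,\pi/(d|\theta|)\}^{2r}.
\tag{7}
$$
For continuous $h$ on $[-1,1]$, the formula
$$
\mathcal Jh(\cos\vartheta)=\int h(\cos(\vartheta+\theta))K(\theta)\,d\theta
$$
defines a polynomial $\mathcal Jh$ of degree at most $r(d-1)$. Note that $|\cos(\vartheta+\theta)-\cos\vartheta|\le|\theta|$.

## B Upper Bounds on the Moment Gap

In this section, $\mu$ and $\nu$ are laws on $[0,1]$ with the same first $k$ moments.

### B.1 The upper bound in Theorem 2

Fix $\alpha\in(0,1]$. Take
$$
r=\lceil\log(e/\alpha)\rceil+1,\qquad d=\lfloor k/r\rfloor+1,\qquad \delta=e\pi/d.
$$
By (7),
$$
\int_{|\theta|>\delta}|\theta|K(\theta)\,d\theta\le\frac r{r-1}\,d\,\delta^2e^{-2r}\le\alpha\delta.
$$
Let $P=\mathcal Jh$ with $h(t)=(t-\delta)_+$. It has degree at most $k$. Splitting its defining integral at $|\theta|=\delta$ gives
$$
(t-2\delta)_+-\alpha\delta\le P(t)\le t_++\alpha\delta\qquad(|t|\le1).
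$$
Let $\eta$ be optimal for $\mathrm{CVaR}_\alpha(\nu)$, and use the threshold $\eta+2\delta$ for $\mu$. Since $P(u-\eta)$ has the same mean under both laws,
$$
\mathrm{CVaR}_\alpha(\mu)-\mathrm{CVaR}_\alpha(\nu)\le4\delta\le C\log(e/\alpha)/k.
$$
The difference is also at most $1$. Hence (6) yields
$$
R_Z(\mu)-R_Z(\nu)\le C\int_0^\infty\alpha_z\min\{1,\log(e/\alpha_z)/k\}\,dz.
$$

Where $\alpha_z\ge(e+z)^{-2}$, we have $\log(e/\alpha_z)\le3\log(e+z)$. This part contributes at most $C\,\mathrm E[Z\min\{1,\log(e+Z)/k\}]$.

Elsewhere, $\alpha_z\log(e/\alpha_z)\le3\log(e+z)/(e+z)^2$, which is integrable. This part contributes at most $C/k$, and is absorbed by the first bound because $\mathrm EZ=1$. Taking the supremum over $Z$ finishes the proof. ∎

### B.2 A sandwich lemma for divergence balls

Suppose that $g=f^*$ is continuously differentiable, with $g(0)=0$ and $g'(0)=1$. Put
$$
\psi(s)=g(s)-s,\qquad\psi_\lambda(t)=\lambda\psi(t/\lambda),\qquad
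D_\mu(\lambda,\eta)=\lambda\rho+\int\big[u+\psi_\lambda(u-\eta)\big]\,d\mu.
$$
By (3), $R(\mu)=\inf D_\mu$. Since $\psi$ is convex with its minimum at zero, we may restrict to $\eta\in[0,1]$.

**Lemma 1.** *Assume that $s\psi'(s)-\psi(s)\ge c_0\min\{s^2,1\}$ for all real $s$. Suppose that for each $\lambda\ge\lambda_0$ there is a polynomial $P$ of degree at most $k$ with*
$$
|P(t)-\psi_\lambda(t)|\le\tfrac14c_0\lambda_0\min\{t^2/\lambda^2,1\}\qquad(|t|\le1).
\tag{8}
$$
*Then*
$$
\inf_{\lambda\ge\lambda_0,\ \eta\in[0,1]}D_\mu(\lambda,\eta)\le R(\nu)+2\lambda_0\rho.
\tag{9}
$$
*In particular, $\omega_k\le2\lambda_0\rho$.*

*Proof.* Fix any $\lambda>0$, and let $P$ be the polynomial for $\lambda_1=\lambda+\lambda_0$. For $v\in[\lambda,\lambda+2\lambda_0]$, we have $v\le2\lambda_1$. With $s=t/v$,
$$
-\partial_v\psi_v(t)=s\psi'(s)-\psi(s)\ge\tfrac14c_0\min\{t^2/\lambda_1^2,1\}.
$$
Integrating on each side of $\lambda_1$ and using (8) gives $\psi_{\lambda+2\lambda_0}\le P\le\psi_\lambda$ on $[-1,1]$. Equality of the moments now implies
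$$
D_\mu(\lambda+2\lambda_0,\eta)\le D_\nu(\lambda,\eta)+2\lambda_0\rho.
$$
Take the infimum over $\lambda$ and $\eta$. ∎

### B.3 The upper bound for $\chi^2$

Jensen's inequality under the density $Z$ gives $\mathrm E[Z\log(e+Z)]\le\log(e+1+\rho)$. For $\rho\ge1$, the claim therefore follows from B.1. It remains to prove $\omega_k\le C\rho/k$.

Here $\psi(s)=s^2/4$ for $s\ge-2$, and $\psi(s)=-1-s$ otherwise. Thus Lemma 1 applies with $c_0=1/4$.

Let $\lambda\ge1/k$ and $h(t)=\psi_\lambda(t)/t^2$. This function is constant for $t\ge-2\lambda$, and equals $(|t|-\lambda)/t^2$ otherwise. Hence $|h'(t)|\le C(\lambda+|t|)^{-2}$, and
$$
|h(t')-h(t)|\le\frac{C|t'-t|\,(1+k|t'-t|)^2}{(\lambda+|t|)^2}.
$$
Use $\mathcal J$ with $r=3$ and $d=\lfloor(k-2)/3\rfloor+1\ge k/6$. By (7),
$$
\int|\theta|(1+k|\theta|)^2K(\theta)\,d\theta\le C/k.
$$
The polynomial $P(t)=t^2\mathcal Jh(t)$ has degree at most $k$ and satisfies
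$$
|P(t)-\psi_\lambda(t)|\le\frac Ck\min\{t^2/\lambda^2,1\}.
$$
This is (8) when $\lambda_0$ is a sufficiently large multiple of $1/k$. ∎

## C Lower Bounds on the Moment Gap

### C.1 Two lemmas

The first lemma hides a random variable behind a small background distribution.

**Lemma 2.** *Let $0\in I_0\subseteq I$ be nondegenerate compact intervals. Let $W(t)\ge1+|t|$ be continuous, let $X$ take values in $I$, and let $0\le\theta\le R(X)$. Suppose that*
$$
|\mathrm EP(X)-P(0)|\le\theta
$$
*for every polynomial $P$ of degree at most $k$ with $|P|\le W$ on $I_0$. Then there is a law $\nu$ on $I_0$ such that*
$$
\int_{t\ne0}W\,d\nu\le\theta,
\qquad
|I|\,\omega_k\ge\frac{R(X)-\theta}{1+\theta}-R(\nu).
$$

*Proof.* By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $I_0$ with $\int W\,d|\sigma|\le\theta$ and
$$
\mathrm EP(X)-P(0)=\int P\,d\sigma\qquad(\deg P\le k).
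$$
Its positive and negative parts have a common mass $a\le\theta$. The laws
$$
\mu=\frac{\operatorname{law}(X)+\sigma_-}{1+a},\qquad\nu=\frac{\delta_0+\sigma_+}{1+a}
$$
share their first $k$ moments. Each $R_Z$ is concave and dominates the mean, so
$$
R(\mu)\ge\frac{R(X)+\int t\,d\sigma_-}{1+a}\ge\frac{R(X)-\theta}{1+\theta}.
$$
Map $I$ affinely onto $[0,1]$. ∎

**Lemma 3.** *Let $F$ be a finite linear combination of the functions $e^{i\xi s}$, with $\xi\in[-L,L]$, and let $p\ge0$ be an integer. If $|F(s)|\le A|s+i|^p$ on $\mathbb R$, then $|F(s)|\le A(1+|s|)^pe^{L|s|}$ on $\mathbb C$.*

*Proof.* The function $F(s)e^{iLs}(s+i)^{-p}$ is bounded and analytic in the upper half-plane. By the Phragmén–Lindelöf principle, its modulus is at most $A$. The lower half-plane is symmetric. ∎

We also use $|\arcsin z|\le\frac\pi2|z|$ for complex $|z|\le1$. This holds because the Taylor coefficients of $\arcsin$ are nonnegative.

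### C.2 The lower bound in Theorem 2

Take $I_0=[-k^2,0]$, $I=[-k^2,k^2]$ and $W(t)=1+|t|$. Suppose that $\deg P\le k$ and $|P|\le W$ on $I_0$.

The function $F(s)=P(-k^2\sin^2(s/k))$ satisfies Lemma 3 with $A=1$ and $L=p=2$. Thus $|F(s)|\le e^{4|s|}$. Substituting $s=k\arcsin(\sqrt{-z}/k)$ gives
$$
|P(z)|\le e^{7\sqrt{|z|}}\qquad(z\in\mathbb C,\ |z|\le k^2).
$$
Cauchy's estimate and the Schwarz lemma on the unit disc then show that, for $x\in I$,
$$
|P(x)-P(0)-xP'(0)|\le\Theta(x):=Cx^2e^{7\sqrt{|x|}}.
\tag{10}
$$
The function $\Theta$ is even and convex.

Fix $Z\in\mathcal Q$, and put $G=\mathrm E\gamma_k(Z)$. Define
$$
V=\begin{cases}Z-1,&Z\le1,\\ \Lambda(1+\Lambda),&Z>1,\end{cases}
\qquad\Lambda=\min\{\log Z,k\}.
$$
Let $X=a(V-\mathrm EV)$, where $a\le1/4$ is a small absolute constant. Then $X$ takes values in $I$.

For $Z>1$, we have $1-1/Z\ge1-e^{-\Lambda}\ge\Lambda/(1+\Lambda)$. Consequently,
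$$
R(X)\ge\mathrm E[ZX]=a\,\mathrm E[(Z-1)V]\ge aG.
$$
Since $\mathrm EX=0$, inequality (10) and convexity give
$$
|\mathrm EP(X)-P(0)|\le\mathrm E\Theta(X)\le\mathrm E\Theta(2aV)=:\theta.
$$

Assume that $7\sqrt{2a}\le1/2$. On $\{Z\le1\}$, we have $\Theta(2aV)\le Ca^2(1-Z)^2$. On $\{Z>1\}$,
$$
\Theta(2aV)\le Ca^2\Lambda^2(1+\Lambda)^2e^{\Lambda/2}\le Ca^2Z\min\{\Lambda^2,1\}.
$$
Hence $\theta\le Ca^2\min\{G,1\}$. Choose $a$ small enough that $\theta\le\min\{aG/2,1\}$.

The law $\nu$ in Lemma 2 is supported on $I_0$, so $R(\nu)\le0$. We conclude that $2k^2\omega_k\ge aG/4$. Take the supremum over $Z$. ∎

### C.3 The lower bounds for $\chi^2$ and for sets bounded in $L^q$

Let $1\le L\le k$, $T=k/L$ and $A\ge1$, and let $p\ge2$ be an integer. Take
$$
I_0=I=[-T,T],\qquad W(t)=1+|t|+At_+^p.
$$
For $\deg P\le k$ with $|P|\le W$ on $I$, set $F(s)=P(T\sin(s/T))$. Then $|F|\le2$ on $[-1,0]$. Also $|F(s)|\le3A|s+i|^p$ on $\mathbb R$, so Lemma 3 gives $|F|\le3^{p+1}Ae^{2L}$ on the circle $|s|=2$.

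Let $H$ be the harmonic measure of this circle in the disc slit along $[-1,0]$. It extends continuously by zero to the slit, and is less than $1$ in the open disc. The maximum principle for $\log|F|$, that is, the two-constants theorem, gives
$$
|F(s)|\le2\big(3^{p+1}Ae^{2L}\big)^{H(s)}\qquad(|s|<2).
\tag{11}
$$

**The $\chi^2$ ball.** Take $p=2$. We have $P(1)=F(s_1)$ for some $s_1\in[1,\pi/2]$, where $H$ is bounded away from $1$. Thus there is an absolute constant $C_1$ such that the choice $A=e^{C_1L}$ ensures
$$
|P(1)-P(0)|\le A/100.
$$
Put $x=\min\{1,\rho/A\}$ and $\alpha=x^2/\rho\le1$. Let $X$ be Bernoulli with mean $\alpha$. Then
$$
R(X)=\min\big\{1,\alpha+\sqrt{\rho\alpha(1-\alpha)}\big\}\ge x.
$$
Lemma 2 applies with $\theta=\alpha A/100\le x/100$. By monotonicity and Cauchy–Schwarz,
$$
R(\nu)\le\int t_+\,d\nu+\Big(\rho\int t_+^2\,d\nu\Big)^{1/2}\le\theta+\sqrt{\rho\theta/A}\le0.11x.
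$$
Therefore $2T\omega_k\ge x/2$, which means
$$
\omega_k\ge\frac L{4k}\min\{1,\rho e^{-C_1L}\}.
$$
Choosing $L=\min\{k,\max\{1,(\log\rho)/C_1\}\}$ proves the claim.

**A set bounded in $L^q$.** Here constants may depend on $\mathcal Q$. Take $L=1$, and choose $p$ with $p/(p-1)\le q$. Fix $r\in(0,1/2]$ such that $H(s)\le1/(2p)$ for $|s|\le2r$. For $0<\tau\le r$, put $A=\tau^{-p}$. By (11),
$$
|P(z)|\le C\tau^{-1/2}\qquad(|z|\le r).
$$
Choose a nonconstant $Z\in\mathcal Q$, and let
$$
X=\tau\big(\mathbb I\{Z>1\}-\Pr(Z>1)\big).
$$
Then $R(X)\ge b\tau$, where $b=\mathrm E(Z-1)_+>0$. Since $X$ is centered, the Taylor estimate used for (10) gives $|\mathrm EP(X)-P(0)|\le\theta:=C\tau^{3/2}$.

For small $\tau$, Lemma 2 applies, and Hölder's inequality gives
$$
R(\nu)\le C(\theta/A)^{1/p}=C\tau\theta^{1/p}=o(\tau).
$$
All these estimates are uniform in $k$. Fixing a small $\tau$ yields $2k\omega_k\ge b\tau/2$. The matching upper bound follows from Theorem 2. ∎

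## D The KL Divergence and the New Divergence

### D.1 Divergences with an entire conjugate

**Lemma 4.** *Let $g$ be entire, and suppose that on $\mathbb R$ it is real, convex, nondecreasing and bounded below. Suppose that $g(0)=0$, $g'(0)=1$ and $g''(0)>0$. Assume that, for some $\beta\ge1$,*
$$
|g(z)|\le Ce^{C|z|^{1/\beta}}\quad(z\in\mathbb C),
\qquad
g'(s)\ge ce^{s^{1/\beta}}\quad(s\ge0).
$$
*Then $f=g^*$ satisfies $\omega_k(\mathcal B_f(\rho))\asymp\min\{1,\rho/k^\beta\}$ for $k\ge2$, with constants depending on $g$. The lower bound holds for every ambiguity set containing this ball.*

*Proof.* For the upper bound, first note that
$$
s\psi'(s)-\psi(s)=\int_0^stg''(t)\,dt\ge c_0\min\{s^2,1\}
$$
for some $c_0>0$. Let $r=k^\beta$, and let $T_k$ be the Taylor polynomial of $\psi$ of degree $k$. On $|z|=r$, we have $|\psi(z)|\le C_2^k$. Cauchy's estimates give
$$
|\psi(s)-T_k(s)|\le2C_2^k(|s|/r)^{k+1}\qquad(|s|\le r/2).
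$$
Take $\lambda_0=A/r$ with $A\ge2$. For $\lambda\ge\lambda_0$, $|t|\le1$ and $s=t/\lambda$, we have $\lambda|s|\le1$ and $|s|/r\le1/A$. Hence
$$
|\psi_\lambda(t)-\lambda T_k(t/\lambda)|
\le\frac{2C_2^k}r\Big(\frac{|s|}r\Big)^k
\le\frac{2C_2^k}{A^{k-1}}\,\lambda_0\min\{s^2,1\}.
$$
One sufficiently large $A$ gives (8) for every $k\ge2$. Lemma 1 yields $\omega_k\le2A\rho/k^\beta$. Also $\omega_k\le1$ by definition.

For the lower bound, $f(0)=-\inf g$ is finite, so convexity gives $f(z)\le C(1-z)$ on $[0,1]$. For $z\ge1$, the supremum defining $f(z)$ is attained at some $s\ge0$ with $g'(s)=z$. Thus
$$
f(z)\le sz\le Cz\log^\beta(ez).
\tag{12}
$$
For $0<\alpha\le b\le1$ with $\alpha<1$, let $Z$ equal $b/\alpha$ with probability $\alpha$, and $(1-b)/(1-\alpha)$ otherwise. Then
$$
\mathrm Ef(Z)\le Cb\log^\beta(eb/\alpha).
\tag{13}
$$
Choose $b=\min\{1,c\rho/k^\beta\}$ and $\alpha=be^{-k}$. This $Z$ belongs to the ball, and $\mathrm E\gamma_k(Z)\ge bk^2$. Apply Theorem 2. ∎

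For KL, take $g(s)=e^s-1$ and $\beta=1$. Together with B.3 and C.3, this completes the proof of **Theorem 3**.

For $1<\beta<2$, replace the integrand in (4) by $E_\beta(t)^4$, where $E_\beta$ is the Mittag-Leffler function. It is entire, has positive Taylor coefficients, and satisfies
$$
E_\beta(x)\sim\beta^{-1}e^{x^{1/\beta}},\qquad E_\beta(-x)=O(1/x)\qquad(x\to\infty)
$$
[20]. These facts verify the assumptions of Lemma 4 and give the intermediate rates.

### D.2 Proof of Theorem 4

The function
$$
S(z)=\frac{\sinh\sqrt z}{\sqrt z}=\sum_{j\ge0}\frac{z^j}{(2j+1)!}
$$
is entire, with $S(0)=1$ and $|S(z)|\le e^{\sqrt{|z|}}$. On the negative axis, $0\le S(s)^6\le|s|^{-3}$. Thus $g_\star$ is convex and increasing. It is bounded below because $g_\star'(s)=O(|s|^{-2})$ as $s\to-\infty$. Moreover,
$$
|g_\star(z)|\le Ce^{7\sqrt{|z|}},\qquad g_\star'(s)\ge ce^{\sqrt s}\quad(s\ge0).
$$
Lemma 4 with $\beta=2$ gives the stated rate.

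Next, $f_\star$ is finite and continuous on $[0,\infty)$. It vanishes only at $1$, where $f_\star''(1)=1/g_\star''(0)>0$. For large $z$, the choice $s=(\log z)^2/64$ gives
$$
f_\star(z)\ge z(\log z)^2/64-Cz^{7/8}.
$$
Together with (12), this shows that $f_\star\asymp\gamma_\infty$ on $[0,\infty)$, where $\gamma_\infty$ is $\gamma_k$ without truncation. In particular,
$$
c(z\log z-z+1)\le f_\star(z)\le C(z-1)^2,
$$
which proves the inclusions.

The lower bound in (5) follows from Theorem 2, because $\Gamma_k$ is monotone under inclusion. For the upper bound, assume that $\mathcal Q$ is nontrivial, since otherwise both sides vanish. Define
$$
f_{\star,k}(z)=\sup_{|s|\le k^2}\{sz-g_\star(s)\}.
$$
Since $g_\star(s)\ge s$,
$$
f_{\star,k}(z)\le\min\{f_\star(z),\,k^2|z-1|\}\le C\gamma_k(z).
$$
With $\rho=C\Gamma_k(\mathcal Q)$, the ambiguity set $\mathcal Q'=\mathcal B_{f_{\star,k}}(\rho)$ therefore contains both $\mathcal Q$ and $\mathcal B_\star(\rho)$. Write $R'$ and $R_\star$ for the risks of $\mathcal Q'$ and $\mathcal B_\star(\rho)$.

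Take $\lambda_0=A/k^2$ as in the proof of Lemma 4. If $\lambda\ge\lambda_0$ and $u,\eta\in[0,1]$, then $s=(u-\eta)/\lambda$ satisfies $|s|\le k^2$. Hence $sz\le f_{\star,k}(z)+g_\star(s)$. Taking expectations gives $R'(\mu)\le D_\mu(\lambda,\eta)$, where $D_\mu$ is formed from $g_\star$. For laws with the same first $k$ moments, (9) now yields
$$
R'(\mu)\le R_\star(\nu)+2\lambda_0\rho\le R'(\nu)+2\lambda_0\rho.
$$
Thus $\omega_k(\mathcal Q')\le C\Gamma_k(\mathcal Q)/k^2$. ∎

## E Proof of Theorem 1

**Part (a).** We first show that if the first $k$ moments of $\mu$ and $\nu$ differ by at most $\delta$, then
$$
|R(\mu)-R(\nu)|\le C\omega_k+C^k\delta.
\tag{14}
$$
A polynomial of degree at most $k$ that is bounded by $1$ on $[0,1]$ has coefficients of total absolute value at most $C^k$. This follows, for example, by interpolation at equally spaced points. By Hahn–Banach, some signed measure $\sigma$ on $[0,1]$, of total variation at most $C^k\delta$, has the same moments of orders $0,\dots,k$ as $\mu-\nu$.

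The normalizations of $\mu+\sigma_-$ and $\nu+\sigma_+$ therefore share their first $k$ moments. They are within total variation distance $\theta=\min\{1,C^k\delta\}$ of $\mu$ and $\nu$, respectively. By (6) and subadditivity of $\phi_Z$, each replacement changes $R$ by at most
$$
\sup_Z\phi_Z(\theta)\le e^k\theta+\sup_Z\mathrm E\big[Z\,\mathbb I\{Z>e^k\}\big]\le e^k\theta+\Gamma_k/k^2.
$$
The lower bound in Theorem 2 now gives (14).

The statistic $\widehat M_j(\mathbf w)$ is unbiased for the $j$th moment of $\mu_{\mathbf w}$. Let $\delta$ be the largest error over $j$ and $\mathbf w$. Apply Hoeffding's inequality to the sampling without replacement, and then to the labels given the sample. This gives
$$
\mathrm E\delta\le C\sqrt{\log(2k|\Omega|)/m}.
$$
The moments of $\widehat\mu_{\mathbf w}$ and $\mu_{\mathbf w}$ differ by at most $2\delta$. Applying (14) to the output and to an optimal model proves (a).

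**Part (b).** We give a construction that is also used in Supplement F. Let $\mu,\nu$ be laws on $[0,1]$ with $\Delta=R(\mu)-R(\nu)>0$. Put $u_0=(R(\mu)+R(\nu))/2$, and fix $a\in(0,1]$.

Draw $U_1,\dots,U_n$ independently, either all from $\mu$ or all from $\nu$. Give example $i$ labels in $\{-1,1\}$ with mean $-a(U_i-u_0)$. Let model $w\in[0,1]$ predict the score $w$ on every example. The examples can be made distinct in a coordinate that the model ignores. With the rescaled hinge loss $(1-wy)/2$,
$$
\mathcal R(w)=\frac12+\frac{aw}2\big(R(\mu_n)-u_0\big),
$$
where $\mu_n$ is the empirical law of the $U_i$.

The quantity $R(\mu_n)$ converges almost surely to $R(\mu)$ or $R(\nu)$, respectively. To see this, round to a finite grid, which changes $R$ by at most the mesh. On the grid, the ratios of the empirical masses to the nonzero true masses tend to $1$. Now use (6) and the inequality $\phi_Z(bx)\le b\phi_Z(x)$ for $b\ge1$.

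Thus, up to $o(1)$ in expectation, the excess risk is $a\Delta\widehat w/4$ under the first prior and $a\Delta(1-\widehat w)/4$ under the second. If the two transcript laws have total variation distance at most $v$, the average expected excess risk is at least
$$
a\Delta(1-v)/8-o(1).
\tag{15}
$$
The probability of any sequence of $k$ labels on example $i$ is a polynomial of degree at most $k$ in $U_i$. If $\mu$ and $\nu$ share $k$ moments, the whole $n\times k$ array of labels has the same law under both priors. Take $a=1$ and $v=0$, and let $\Delta$ approach $\omega_k$. ∎

## F Proof of Theorem 5

Constants in this section may depend on $\rho$ and $N$. Under either prior in Supplement E, the labels of a new example are independent of the past. A learner's transcript can therefore be generated from $m$ independent rows of $k$ labels.

**KL and the new divergence.** Let $\beta=1$ and $\beta=2$, respectively. Run Algorithm 1 with $\min\{k,\lceil c\log m\rceil\}$ labels per example. For small $c$, Theorem 1 and Lemma 4 bound its expected excess risk by
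$$
CJ^{-\beta}+Cm^{-1/4}\le CJ^{-\beta}.
$$

Theorem 1(b) gives the lower bound $ck^{-\beta}$. For the other lower bound, take $\nu=\delta_0$ and let $\mu$ be Bernoulli with mean $1/(2m)$. By (13), $\Delta\ge c/\log^\beta m$. The transcript laws are at distance at most $1/2$, so (15) with $a=1$ completes this case.

**The lower bound for $\chi^2$.** If $k\le\log m$, use Theorems 1 and 3. Otherwise, let
$$
j=\lceil\log m\rceil+1,\qquad a=\sqrt{j/(16ek)}\le1.
$$
By Theorem 3, there are laws sharing $j$ moments with $\Delta\ge c/j$.

Relative to the uniform law on $\{-1,1\}^k$, one row of labels has density $\mathrm E\prod_{r=1}^k(1-a(U-u_0)y_r)$. Expand this density in the parity basis. The squared $L^2$ distance between the two densities is at most
$$
4\sum_{i>j}\binom kia^{2i}\le4\sum_{i>j}16^{-i}\le16^{-j}.
$$
Hence the transcript laws are at distance at most $m4^{-j}\le1/4$. Equation (15) gives the lower bound $c/\sqrt{kj}$.

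**The upper bound for $\chi^2$.** Shifting $\eta$ by $2\lambda$ in (3) and minimizing over $\lambda$ gives
$$
R(U)=\min_{\eta\in[-C,1]}\Big\{\eta+\sqrt{(1+\rho)\,\mathrm E(U-\eta)_+^2}\Big\}.
\tag{16}
$$
The restriction on $\eta$ is valid because the objective is at least $(\sqrt{1+\rho}-1)|\eta|$ for $\eta\le0$.

Put $k_1=\lfloor k/2\rfloor$ and $j=\min\{k_1,\lfloor c\log m\rfloor\}$. If $j<2$, then $k$ is bounded and the claim is immediate. Otherwise $j\asymp J$. Let $h=\sqrt{j/k_1}$.

Fix a model, an example and $\eta$, and write $t=\bar\ell-\eta$. From the first $k_1$ labels, form the sample mean $\widehat t$ of $\ell-\eta$. From the next $k_1$ labels, let $S_i$ be the average of all products of $i$ distinct observations of $\ell-\eta$. For $i\le j$, we have $\mathrm ES_i=t^i$. Expanding in the centered observations gives
$$
\mathrm ES_i^2\le\sum_{l=0}^i\binom il^2\binom{k_1}l^{-1}t^{2(i-l)}\le(t^2+h^2)^i.
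\tag{17}
$$

Jackson's theorem [18] gives a polynomial $\sum_{i\le j}a_ix^i$ within $C/j^2$ of $x_+^2$ on $[-1,1]$. Its coefficients satisfy $\sum_i|a_i|\le C_3^j$. For a large constant $B\ge2$, estimate $t_+^2$ by
$$
\widehat q=\begin{cases}
0,&\widehat t<-h,\\
(Bh)^2\sum_{i\le j}a_iS_i/(Bh)^i,&|\widehat t|\le h,\\
S_2,&\widehat t>h.
\end{cases}
$$
Write $x=|t|/(Bh)$. The two halves of the labels are independent, so the bias has three sources.

1. Choosing the outer branch on the wrong side contributes at most $t^2e^{-2k_1(|t|+h)^2}\le h^2e^{-j}$.
2. If $x\le1$, the middle branch contributes at most $C(Bh/j)^2$.
3. If $x>1$, the middle branch has probability at most $e^{-jB^2x^2/2}$, and conditional bias at most $(Bh)^2(C_3^j+1)x^j$. For large $B$, the product is at most $Ch^2e^{-j}$.

The total bias is therefore at most $C/(kj)$. By (17), the conditional second moment of the middle branch is at most $(Bh)^4C_3^{2j}(1+x^2)^j$. The same probability bound then gives $\mathrm E\widehat q^{\,2}\le C_4^j$.

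Average $\widehat q$ over $m$ examples sampled without replacement. Do this for each model and for each $\eta$ in a grid of mesh $1/k$. Each average has variance at most $C_4^j/m$. Choose $c$ so that $C_4^j\le m^{1/5}$. Since $k\le m^{1/5}$, the expected largest error is at most
$$
\frac C{kj}+C\sqrt{\frac{kC_4^j}m}\le\frac C{kj}+Cm^{-3/10}\le\frac C{kj}.
$$

Insert the positive parts of these estimates into (16), and minimize over the grid and the models. The true objective is Lipschitz in $\eta$, and $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$ for $a,b\ge0$. The expected excess risk is thus at most $C/\sqrt{kj}+C/k\le C/\sqrt{kJ}$. ∎
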